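\documentclass[11pt,letterpaper,onecolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem,needspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\Attn}{\operatorname{Attn}}
\allowdisplaybreaks[1]
\title{\bfseries\Large SketchFetch: The Exact Information Cost\\
of Query-Aware Context Pruning\\
with Worst-Case Output Guarantees}
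\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Sparse attention uses a small index of the context to decide which tokens each query reads. We determine how large that index must be. Consider a softmax head of dimension $d$ with query--key norm product at most $\rho$, and let each query select $b$ tokens. To approximate the attention output on every input,
\[
 (1+o(1))\,\frac d2\log_2\left(1+\frac{\rho^2}{2d\ln b}\right)
\]
index bits per token are necessary and sufficient. This holds for $3\ln b\le\rho=o(d)$ and $d=b^{o(1)}$. A polynomial-time method attains the rate at all context lengths by sketching each key separately, while the converse allows arbitrary joint encodings of the keys. The same expression is the exact rate of a dual problem, in which the query is routed to one of many precomputed caches. That converse allows any encoding and any number of rounds of interaction. In high dimension, it shows that a library of $M$ caches lowers the worst-case cache size from about $e^\rho$ to $\exp((1+o(1))\rho^2/(4\ln M))$ and no further. We also determine the cost of a polynomially small failure probability for indexes of at most half a bit per coordinate. The guarantees assume nothing about the attention pattern and remain valid across layers and decoding steps.
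\end{abstract}

\section{Introduction \& Related Work}

A pruning rule decides from partial information that most of a context need not be read. EntroPrefill makes this decision from shallow attention \citep{entro}. Its output bound depends on an assumption about deeper attention, and it includes a counterexample showing that shallow attention alone cannot justify a deletion. This leaves a quantitative question that applies to every pruning rule: how much must the rule know about the context in order to keep only $b$ tokens and still guarantee the output?

The answer is well understood when tokens are removed before the query is known. Work on attention coresets and streaming attention shows that about $e^\rho$ tokens are necessary and sufficient in high dimension \citep{kochetkova,liberty,chen-stream}. At the norms seen in trained models, this can exceed the context length \citep{chen-aniso}. Many systems therefore keep the full cache in slower memory and select tokens for each query. They do so from page summaries, quantized keys, or hash signatures \citep{quest,pqcache,hashattn}. MagicPIG and certified perturbed retrieval select by sampling, and the latter gives a lower bound on the values read when all keys are known \citep{magicpig,li}. Hashing-based density estimation gives related upper bounds on running time \citep{ckns}. To our knowledge, matching bounds relating index size to the number of selected tokens were not known, even up to constant factors.

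The closest information-theoretic results concern a fixed source distribution. They include testing against independence, identification from compressed databases, and compression for similarity queries \citep{ahlswede,tuncel,ingber}. Lower bounds for near-neighbor search use a point planted in a random database, together with communication or expansion arguments \citep{mnsw,aip,ptw,alrw}. Our hard instance comes from this tradition. Attention differs in that the context is arbitrary and no gap separates relevant tokens from irrelevant ones. Tokens at every logit level may contribute to the output.

Several ingredients are established. Our quantizer is a variant of greedy sparse-regression coding \citep{sparc}, and we remove its bias by rotation invariance and rescaling, as in RaBitQ \citep{rabitq}. Reducing softmax sampling to a perturbed maximum search follows Mussmann and Ermon \citep{mussmann}. The converse uses the rearrangement inequality of Baernstein and Taylor \citep{baernstein}, which Wu, Barnes, and \"Ozg\"ur applied to relay channels \citep{wu}.

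The contribution is the exact worst-case rate. First, we show that a selector can tolerate logit noise of variance $(2-o(1))\ln b$ on any context, however long (Theorem~\ref{thm:upper}). Second, no index has a smaller rate than an optimal quantizer with that noise level (Theorem~\ref{thm:index}). Third, the same rate is optimal when the query is compressed instead of the keys, even against arbitrary interactive protocols (Theorem~\ref{thm:routing}). Fourth, the guarantee holds for inputs generated from earlier outputs, so it applies throughout a transformer without an assumption on future attention (Proposition~\ref{prop:adaptive}).

\section{Problem Formulation}

\subsection{Attention and two pruning models}

A context consists of $n\le e^d$ tokens $(k_j,v_j)$. Keys, values, and the query $q$ lie in the Euclidean unit ball of $\mathbb R^d$. The parameter $\rho$ absorbs the original norms and the temperature:
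\begin{equation}
 \ell_j=\rho\ip q{k_j},\qquad Z=\sum_je^{\ell_j},\qquad
 \Attn(q)=\frac1Z\sum_je^{\ell_j}v_j.
\end{equation}
A randomized scheme is \emph{accurate} if, for every context and query, its output is within distance $\varepsilon$ of $\Attn(q)$ with probability at least $1-\delta$. Random coins are public and are not charged as storage. We measure information in nats.

An \emph{index scheme} encodes the context as an index $W$ before the query is known. It has rate $a$ if, for each $n$ and each setting of the coins, the index takes at most $e^{na}$ values on contexts of length $n$. Given $W$ and $q$, a selector names at most $b$ positions. Those tokens are fetched, and the output is computed from them, $W$, and $q$. We require at least one of two conditions: $W$ does not depend on the values, or the output is a convex combination of the fetched values. Computation is unrestricted.

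A \emph{routing scheme} is a communication protocol between a store holding the context and a client holding the query. The store sends at most $b^{1+o(1)}$ bits, which is the size of $b$ tokens at working precision, and the client produces the output. The scheme has rate $a$ if at most $e^a$ transcripts can occur for each fixed context and setting of the coins. The simplest example is a library of $e^a$ pruned caches from which the query picks one. The definition also admits quantized, merged, and learned summaries, as well as context-dependent hierarchical routers.

\subsection{Asymptotic regimes and the rate function}

Let $b\to\infty$, with the other parameters depending on $b$. Put $B=\ln b$ and $D=\ln(1/\delta)$. We assume throughout that
\begin{equation}
 3B\le\rho=o(d),\qquad \ln d=o(B),\qquad
 b^{-o(1)}\le\varepsilon\le\tfrac14,\qquad \delta\to0.
 \label{eq:regime}
\end{equation}
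In the \emph{moderate-confidence} regime, $D=o(B)$ and we set $z=0$. In the \emph{high-confidence} regime, $D=\Theta(B)$ and we set $z=\sqrt{2D}$. Define $\sigma_*>0$ and $R_*$ by
\begin{equation}
 \frac{\sigma_*^2}2+\sigma_*z=B,\qquad
 R(\sigma)=\frac d2\ln\left(1+\frac{\rho^2}{d\sigma^2}\right),\qquad R_*=R(\sigma_*).
 \label{eq:rate}
\end{equation}
At moderate confidence, $\sigma_*^2=2\ln b$. In both regimes, $\sigma_*^2=\Theta(B)$. Two elementary bounds will be used repeatedly:
\begin{equation}
 R(\sigma)\ge\tfrac14\min\{d,\rho^2/\sigma^2\},\qquad
 R(u\sigma)\ge u^{-2}R(\sigma)\quad(u\ge1).
 \label{eq:rate-facts}
\end{equation}
The first gives $R(\sigma)=\Omega(\rho)$, and hence $\ln d=o(R(\sigma))$, whenever $\sigma^2=\Theta(B)$. For the high-confidence \emph{lower} bound, we also assume
\begin{equation}
 B=o(\rho),\qquad \rho^2\le d\sigma_*^2.
 \label{eq:extra}
\end{equation}
The second condition says that $R_*$ is at most half a bit per coordinate.

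Let $\mu$ be the uniform probability measure on the unit sphere, and let $X$ be one coordinate of a point drawn from $\mu$. Write
\[
 \psi_d(x)=\Prb(X\ge x),\qquad
 h(x)=\frac{d-3}2\ln\frac1{1-x^2},\qquad
 F(u)=\max_{|x|<1}\{ux-h(x)\}.
\]
Lemma~\ref{lem:caps} collects the standard estimates for these functions. Inequalities below are asserted for sufficiently large $b$.

\section{Rotation-Invariant Sketches}

The selector needs logit estimates that are nearly unbiased and have Gaussian tails. The following code supplies them with noise level $\sigma$ at rate $R(\sigma)$.

\begin{lemma}[Vector sketch]
\label{lem:sketch}
Let $\sigma^2=\Theta(B)$. There is a public-coin code of length $(1+o(1))R(\sigma)$ nats, with encoding and decoding time polynomial in $d$, that has the following property. For every $k$ in the unit ball, it reports failure with probability $e^{-\omega(B)}$ and otherwise produces a vector $\widetilde k$. For every $q$ in the unit ball, the error $\xi=\rho\ip q{\widetilde k-k}$ satisfies
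\begin{equation}
 \E\bigl[e^{\lambda\xi}\,\ind\{\text{no failure}\}\bigr]
 \le e^{|\lambda|+\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).
 \label{eq:mgf}
\end{equation}
\end{lemma}
\begin{proof}
Reserve one codeword for $k=0$. Set
\[
 \Delta=\left(1+\frac{\rho^2}{(d-1)\sigma^2}\right)^{-1},\quad
 t^2=\frac{2\ln d}d,\quad
 J=\left\lceil\frac{\ln(1/\Delta)}{t^2}\right\rceil,\quad
 m=\left\lceil\frac{J\ln^2d}{\psi_d(t)}\right\rceil.
\]
Then $J=(1+o(1))R(\sigma)/\ln d$. Lemma~\ref{lem:caps}(iii) gives $\psi_d(t)\ge d^{-1-o(1)}$, so $m\le d^{2+o(1)}$.

The coins are $m$ independent uniform unit vectors. Start with $x_0=k/\norm k$ and scan them in order. After $j$ acceptances, accept the next vector $y$ satisfying $\ip y{x_j}\ge t\norm{x_j}$, and put
\[
 x_{j+1}=x_j-t\sqrt{\Delta_j}\,y,\qquad \Delta_j=(1-t^2)^j.
\]
Stop after $J$ acceptances, and report failure if the list ends first. Each trial succeeds with conditional probability at least $\psi_d(t)$. By the Chernoff bound, failure has probability at most $\exp(-J\ln^2d/8)=e^{-\omega(B)}$.

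We have $\norm{x_j}^2\le\Delta_j$ by induction. Indeed,
\[
 \norm{x_{j+1}}^2\le\norm{x_j}^2-2t^2\sqrt{\Delta_j}\norm{x_j}+t^2\Delta_j.
\]
The right side is convex in $\norm{x_j}\in[0,\sqrt{\Delta_j}]$, and its endpoint values are $t^2\Delta_j$ and $(1-t^2)\Delta_j$.

The accepted positions determine $\widehat k=x_0-x_J$. Write $\widehat k=ux_0+w\zeta$, where $w\ge0$ and $\zeta$ is a unit vector orthogonal to $x_0$. Since $\norm{x_J}^2\le\Delta$, we have $(1-\Delta)/2\le u\le2$. The sine of the angle between $x_0$ and $\widehat k$ is at most $\sqrt\Delta$, so
\[
 \frac{w^2}{u^2}\le\frac\Delta{1-\Delta}=\frac{(d-1)\sigma^2}{\rho^2}.
\]
Let $c$ be the largest multiple of $1/(2\rho)$ not exceeding $\norm k/u$, and set $\widetilde k=c\widehat k$. There are $d^{O(1)}$ possible values of $c$. The code length is therefore at most
\[
 \ln\binom mJ+O(\ln d)\le J\ln\frac{em}J+O(\ln d)\le(1+o(1))R(\sigma).
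\]

The procedure commutes with orthogonal maps fixing $x_0$. Conditional on success and on $(u,w)$, the vector $\zeta$ is thus uniform on the unit sphere of $x_0^\perp$. Now
\[
 \xi=\rho(cu-\norm k)\ip q{x_0}+\rho cw\ip q\zeta.
\]
The first term has absolute value at most one, and $\rho^2c^2w^2\le(d-1)\sigma^2$. Lemma~\ref{lem:caps}(i) in dimension $d-1$ gives~\eqref{eq:mgf}.
\end{proof}

These estimates are coarse. With $\sigma^2$ of order $\ln b$, they are far too noisy to serve as the attention logits themselves. They are used only to choose the tokens on which exact logits will be computed.

\section{Perturbed Selection and Achievable Rates}

Give the tokens independent standard exponential \emph{clocks} $E_j$. The \emph{winner} is the index maximizing $\ell_j-\ln E_j$. It equals $j$ with probability $e^{\ell_j}/Z$, so its value has mean $\Attn(q)$. The next lemma bounds how far noise can lower the winner's rank.

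\begin{lemma}[Rank of the winner]
\label{lem:rank}
Let $0<\beta\le1/e$. Suppose that the estimates $\widetilde\ell_j=\ell_j+\xi_j$ are independent of the clocks, satisfy~\eqref{eq:mgf}, and each fail with probability at most $\beta$. Set $\widetilde\ell_j=-\infty$ on failure, and define
\[
 \Lambda=\exp\left(\frac{\sigma^2}2+\sigma\sqrt{2\ln(1/\beta)}+2\right)\ln\frac1\beta.
\]
With probability at least $1-4\beta$, the winner has one of the $b_0$ largest scores $\widetilde\ell_j-\ln E_j$. Here $b_0=\lceil6\Lambda\rceil$ if the estimates are mutually independent, and $b_0=\lceil\Lambda/\beta\rceil$ in general.
\end{lemma}
\begin{proof}
Put $y=1+\sigma\sqrt{2\ln(1/\beta)}$ and $\theta=\ln Z-\ln\ln(1/\beta)-y$. Let $\mathcal C=\{j:\widetilde\ell_j-\ln E_j\ge\theta\}$.

The variable $\min_jE_je^{-\ell_j}$ is exponential with rate $Z$. Hence the winner has $\ell_j-\ln E_j\ge\theta+y$, except with probability $\beta$. Its identity is independent of the estimates. Its estimate fails with probability at most $\beta$, and~\eqref{eq:mgf} bounds the probability of an error below $-y$ by $\beta$. Thus the winner belongs to $\mathcal C$ with probability at least $1-3\beta$.

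Since $\Prb(E_j\le x)\le x$,
\[
 \E|\mathcal C|\le\sum_j\E e^{\widetilde\ell_j-\theta}
 \le Ze^{1+\sigma^2/2-\theta}=\Lambda.
\]
In general, Markov's inequality gives $\Prb(|\mathcal C|>b_0)\le\beta$. For independent estimates, the membership events are independent, and the Chernoff bound gives $\Prb(|\mathcal C|\ge6\Lambda)\le2^{-6\Lambda}\le\beta$. When $|\mathcal C|\le b_0$, the top $b_0$ positions contain $\mathcal C$.
\end{proof}

The partition function cancels in this calculation. This is why the budget depends on neither the context length nor the shape of the attention distribution. The threshold $\theta$ appears only in the analysis.

\Needspace{12\baselineskip}
\medskip
\noindent\textbf{Algorithm 1: SketchFetch}
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=4pt,label=\arabic*.]
\item Fix $\sigma$. Set $s=\lceil8\varepsilon^{-2}\ln(2/\delta)\rceil$, $\beta=\delta/(8s)$, and $b_0=\lceil6\Lambda\rceil$.
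\item When a key arrives, append its sketch from Lemma~\ref{lem:sketch} to the index, using fresh coins.
\item For a query $q$, compute $\widetilde\ell_j=\rho\ip q{\widetilde k_j}$ from the index.
\item Draw $s$ independent families of clocks. For each family, select the $b_0$ positions with the largest $\widetilde\ell_j-\ln E_j$, or all positions if $n\le b_0$. Fetch the union in one batch.
\item For each family, find the fetched token maximizing $\ell_j-\ln E_j$. Return the mean of these $s$ values.
\end{enumerate}

\begin{theorem}[Achievability]
\label{thm:upper}
In either confidence regime, there is an accurate polynomial-time index scheme of rate $(1+o(1))R_*$. At moderate confidence, there is also an accurate routing scheme of rate $(1+o(1))R_*$, consisting of a library of pruned caches with at most $b$ tokens each.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and run Algorithm~1 with $\sigma=(1-\eta)\sigma_*$. The mean of the $s$ true winners' values has expected distance at most $s^{-1/2}\le\varepsilon/2$ from $\Attn(q)$. By the bounded-differences inequality, this distance exceeds $\varepsilon$ with probability at most $e^{-s\varepsilon^2/8}\le\delta/2$.

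We have $s=b^{o(1)}$ and $\ln(1/\beta)=D+o(B)$, so each sketch fails with probability less than $\beta$. By Lemma~\ref{lem:rank}, all winners are fetched except with probability $4s\beta=\delta/2$. The scheme is therefore accurate. It respects the budget because
\[
 \ln(sb_0)=\frac{\sigma^2}2+\sigma z+o(B)\le(1-\eta)B+o(B)\le B.
\]
By~\eqref{eq:rate-facts}, its rate is at most $(1+o(1))(1-\eta)^{-2}R_*$. Let $\eta$ tend to zero sufficiently slowly.

For routing, first round all key and value coordinates toward zero to multiples of $\varepsilon/(8\rho\sqrt d)$. Logits change by at most $\varepsilon/8$, so attention probabilities change by at most $\varepsilon/4$ in $\ell_1$. The output changes by at most $\varepsilon/2$, and we aim for accuracy $\varepsilon/2$ on the rounded context. A rounded token and its position occupy $O(d\ln(d/\varepsilon))=b^{o(1)}$ bits.

The client sends a sketch $\widetilde q$ of its query. The store performs step~4 with $\widetilde\ell_j=\rho\ip{\widetilde q}{k_j}$ and sends the selected tokens. The client performs step~5 using public clocks. The estimates are now dependent, so we take $b_0=\lceil\Lambda/\beta\rceil$. Since $1/\beta=b^{o(1)}$ at moderate confidence, the preceding analysis applies. The store's reply can be precomputed for every possible sketch.
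\end{proof}

At moderate confidence, the dependent case of Lemma~\ref{lem:rank} also lets all keys share one codebook. After the query's inner products with that codebook have been computed, scoring a key takes $O(R_*/\ln d)$ table lookups.

\section{Spherical Rearrangement and the Hard Instance}

\subsection{An unavoidable miss probability}

For $\alpha\in(0,1)$, an \emph{$\alpha$-pair} $(k,q)$ has law $\mu\times\mu$ conditioned on $\ip qk\ge\alpha$. Both marginals are uniform, and the law is symmetric in $k$ and $q$.

We use the following form of the Baernstein--Taylor inequality \citep{baernstein}. Let $K$ be bounded and nondecreasing on $[-1,1]$, and let $S,G$ be measurable subsets of the sphere. Then $\int_S\int_GK(\ip xy)\,d\mu(y)\,d\mu(x)$ does not decrease when $S$ and $G$ are replaced by concentric caps of the same respective measures.

\begin{lemma}[Miss probability]
\label{lem:miss}
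Let $0<\alpha<\alpha_1<1$ and $r,g\in(0,1)$, with $\psi_d(\alpha_1)\le\psi_d(\alpha)/2$ and $\psi_d(r)\le1/4$. Let $f$ take values in $[0,1]$, with $\int f\,d\mu\ge2\psi_d(r)$, and let $\mu(G)\le\psi_d(g)$. Then an $\alpha$-pair satisfies
\begin{equation}
 \E[f(k)\ind\{q\notin G\}]\ge\frac{\psi_{d-1}(y)}4\int f\,d\mu,\qquad
 y=\frac{\pos{\alpha_1r-g}}{\sqrt{(1-\alpha_1^2)(1-r^2)}}.
 \label{eq:miss}
\end{equation}
\end{lemma}
\begin{proof}
Scale $f$ down so that its integral is $2\psi_d(r)$, and enlarge $G$ to measure $\psi_d(g)$. Among $[0,1]$-valued functions with a given integral, the left side is minimized by an indicator. Rearrangement with $K(x)=\ind\{x\ge\alpha\}$ then reduces the claim to two caps with a common center $p$. In particular, $G=\{q:\ip qp\ge g\}$.

Condition on $k$ lying in its cap, which has measure at most $1/2$. Put $r'=\ip kp\ge0$ and $\alpha'=\ip qk$. Then
\[
 \ip qp=\alpha'r'+\sqrt{(1-\alpha'^2)(1-r'^2)}\;\zeta,
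\]
where $r',\alpha',\zeta$ are independent and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Each of the events $r'\le r$ and $\alpha'\le\alpha_1$ has probability at least $1/2$. If both occur and $\zeta<-y$, then $\ip qp<g$.
\end{proof}

In the application, $f$ describes what an index reveals about one key, and $G$ is the set of queries for which that key is fetched.

\subsection{Parameters for a planted token}

The hard context has $N$ independent uniform keys. One of them, the \emph{needle}, forms an $\alpha$-pair with the query. We choose $N$ as large as possible while the needle still dominates the softmax, and then choose $\alpha$ to make the needle hardest to locate.

\begin{proposition}[Dominant but hidden needle]
\label{prop:needle}
Fix $\eta\in(0,1/4)$, and assume~\eqref{eq:extra} at high confidence. There are $\alpha\in(0,1)$, a constant $\kappa>0$, an integer $N$ with $b^{1+\kappa}<N\le b^{5/2}e^{\rho^2/d}$, and numbers $\pi_0,\pi_1$ with $\pi_1/(\delta+\pi_0)\to\infty$, such that the following hold.
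\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item We have $N\E e^{\rho X}\le e^{\rho\alpha}$. For any unit $q$ and $N$ independent uniform keys,
\[
 \Prb\Bigl(\sum_je^{\rho\ip q{k_j}}>\tfrac14e^{\rho\alpha}\Bigr)\le\pi_0.
\]
\item If $f$ takes values in $[0,1]$, $\int f\,d\mu\ge e^{-(1-\eta)R_*}$, and $\mu(G)\le b^{1+\kappa}/N$, then an $\alpha$-pair satisfies
\[
 \E[f(k)\ind\{q\notin G\}]\ge\pi_1\int f\,d\mu.
\]
\end{enumerate}
At moderate confidence, $\pi_1=1/8$ and $\pi_0=o(1)$.
\end{proposition}
\begin{proof}
Put
\[
 \gamma=\frac\rho{\sqrt d},\qquad c=\frac\eta4,\qquad
 \sigma_1=(1+c)\sigma_*,\qquad r=\frac\gamma{\sqrt{\gamma^2+\sigma_1^2}}.
\]
Then $\gamma\sqrt{1-r^2}/r=\sigma_1$ and $\rho/r=\sqrt{d(\gamma^2+\sigma_1^2)}=o(d)$. Let $g$ attain the maximum defining $F(\rho/r)$. By Lemma~\ref{lem:caps}(iv),
\[
 g=(1+o(1))\frac\rho{dr},\qquad h(g)=(\tfrac12+o(1))(\gamma^2+\sigma_1^2).
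\]
In particular, $g\to0$ and $dg^2\to\infty$. Define
\[
 \alpha_1=\frac gr+\frac{\sigma_*z}\rho,\qquad
 \alpha=\alpha_1-\frac4{d\alpha_1},\qquad
 \lambda=\rho\alpha-\sqrt B,\qquad
 N=\left\lfloor\frac{e^\lambda}{\E e^{\rho X}}\right\rfloor.
\]

We first check the parameter ranges. We have
\begin{equation}
 \rho\alpha_1=(1+o(1))(\gamma^2+\sigma_1^2)+\sigma_*z,\qquad
 \sigma_1^2+\sigma_*z\le2(1+c)^2B\le2.3B.
 \label{eq:needle-logit}
\end{equation}
Since $\gamma^2=o(\rho)$ and $\rho\ge3B$, it follows that $\alpha_1\le0.8$. At high confidence, \eqref{eq:extra} gives $\alpha_1\to0$. From $\alpha_1\ge g$ we obtain $\rho(\alpha_1-\alpha)=O(1)$ and $\alpha\ge\alpha_1/2$. Lemma~\ref{lem:caps}(ii) then gives
\[
 \psi_d(\alpha_1)\le e^{-2(d-3)/d}\psi_d(\alpha)\le\psi_d(\alpha)/2.
\]

Integrating $F'$ from $\rho$ to $\rho/r$ yields $F(\rho/r)-F(\rho)=(1+o(1))\sigma_1^2/2$. Using Lemma~\ref{lem:caps}(iv) again,
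\begin{align}
 \ln N&=\rho g/r+\sigma_*z-F(\rho)+o(B)\nonumber\\
 &=h(g)+F(\rho/r)-F(\rho)+\sigma_*z+o(B)\nonumber\\
 &=h(g)+\sigma_1^2/2+\sigma_*z+o(B).
 \label{eq:logN}
\end{align}
By~\eqref{eq:needle-logit}, this is at most $\gamma^2+5B/2$. By~\eqref{eq:rate}, it is at least $h(g)+B+c\sigma_*^2-o(B)$. Choose a constant $\kappa>0$ with $2\kappa B\le c\sigma_*^2$. Lemma~\ref{lem:caps}(iii) gives $b^{1+\kappa}/N\le\psi_d(g)<1$.

For (b), note that $h(r)=(1-3/d)R(\sigma_1)$ and that $R(\sigma_1)\ge(1-\eta/2)R_*$ by~\eqref{eq:rate-facts}. Hence Lemma~\ref{lem:caps}(ii) gives $2\psi_d(r)\le e^{-(1-\eta)R_*}$. All hypotheses of Lemma~\ref{lem:miss} hold, and
\[
 y=\frac z{(1+c)\sqrt{d(1-\alpha_1^2)}}.
\]
Set $\pi_1=\psi_{d-1}(y)/4$. At moderate confidence, $y=0$ and $\pi_1=1/8$. At high confidence, Lemma~\ref{lem:caps}(iii) gives $\pi_1\ge\exp(-D/(1+c)^2-o(B))$, so $\pi_1/\delta\to\infty$.

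For (a), the sum has mean at most $e^\lambda\le e^{\rho\alpha}$. At moderate confidence, Markov's inequality permits $\pi_0=4e^{-\sqrt B}$.

At high confidence, $\gamma\le\sigma_*$. Equation~\eqref{eq:needle-logit} gives $\lambda-\gamma^2\ge\sigma_*(\sigma_*+z)$, and Lemma~\ref{lem:caps}(iv) gives $\ln N\le\lambda-\gamma^2/2+o(B)$. By Lemma~\ref{lem:caps}(i), some logit exceeds $\lambda$ with probability at most
\[
 Ne^{-\lambda^2/(2\gamma^2)}
 \le\exp\left(-\frac{(\lambda-\gamma^2)^2}{2\gamma^2}+o(B)\right)
 \le e^{-(\sigma_*+z)^2/2+o(B)}\le\delta,
\]
because $(\sigma_*+z)^2/2=B+D$. The variables $e^{\ell_j-\lambda}\ind\{\ell_j\le\lambda\}$ are independent, lie in $[0,1]$, and have total mean at most one. By the Chernoff bound, their sum exceeds $e^{\sqrt B}/4$ with probability at most $2^{-e^{\sqrt B}/4}\le\delta$. Thus $\pi_0=2\delta$ suffices.
\end{proof}

\section{Exact Index and Routing Rates}

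\subsection{Compressing the keys}

\begin{theorem}[Index rate]
\label{thm:index}
At moderate confidence, the least rate of an accurate index scheme is
\begin{equation}
 (1+o(1))\,\frac d2\ln\left(1+\frac{\rho^2}{2d\ln b}\right).
 \label{eq:main}
\end{equation}
At high confidence, under~\eqref{eq:extra}, the same holds with $2\ln b$ replaced by
\[
 \bigl(\sqrt{2\ln(b/\delta)}-\sqrt{2\ln(1/\delta)}\bigr)^2.
\]
Both lower bounds remain valid for a scheme that handles only one length $n$, provided that $n\ge b^3e^{\rho^2/d}$ and $\ln n=o(\rho)$.
\end{theorem}
\begin{proof}
Both expressions equal $(1+o(1))R_*$, and Theorem~\ref{thm:upper} gives the upper bounds. Fix $\eta\in(0,1/4)$ and suppose that an accurate scheme has rate $a\le(1-3\eta)R_*$. Take the parameters of Proposition~\ref{prop:needle}. Draw $N$ independent uniform keys and a uniform position $i$. Draw $q$ uniformly from the cap $\ip q{k_i}\ge\alpha$.

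\emph{Accuracy requires fetching the needle.} The other keys are independent of $q$. By part (a), token $i$ has attention weight at least $2/3$, except with probability $\pi_0$.

Suppose first that the index ignores values. Let the values be independent random signs times a fixed unit vector. When the needle has weight at least $2/3$, we have $\ip{\Attn(q)}{v_i}\ge1/3>\varepsilon$. Conditional on $i$ not being fetched, $v_i$ is still uniform and independent of the output. The output then has nonpositive inner product with $v_i$ with probability at least $1/2$.

Suppose instead that the output is a convex combination of fetched values. Fix unit values whose pairwise inner products are at most $1/10$ in absolute value. They exist by Lemma~\ref{lem:caps}(i) and a union bound, since $\ln N=o(d)$. When the needle has weight at least $2/3$, we have $\ip{\Attn(q)}{v_i}>3/5$. Any combination omitting $v_i$ has inner product at most $1/10$ with it.

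In either case,
\begin{equation}
 \Prb(i\text{ is not fetched})\le2(\delta+\pi_0).
 \label{eq:must-fetch}
\end{equation}

\emph{A small index misses the needle.} Let $U$ consist of $i$, the coins, and $W$. Let $G_U$ be the set of unit queries for which position $i$ is fetched. Each query fetches at most $b$ positions, so $\E\mu(G_U)\le b/N$. Independence of the keys gives
\begin{equation}
 I(k_i;U)=\frac1N\sum_{j=1}^NI(k_j;W\mid\text{coins})
 \le\frac{H(W\mid\text{coins})}N\le a.
 \label{eq:information}
\end{equation}

Let $\varphi_U$ be the conditional density of $k_i$ with respect to $\mu$. Then $\E\ln\varphi_U(k_i)\le a$. Since $x\ln(1/x)\le1$, we also have $\E\pos{\ln\varphi_U(k_i)}\le a+1$. Put
\[
 L=e^{(1-2\eta)R_*},\qquad m_U=\int\varphi_U\ind\{\varphi_U\le L\}\,d\mu.
\]
Markov's inequality gives
\[
 \E m_U\ge1-\frac{(1-3\eta)R_*+1}{(1-2\eta)R_*}\ge\eta.
\]

Call $U$ good if $m_U\ge\eta/4$ and $\mu(G_U)\le4b/(\eta N)$. Each condition removes at most $\eta/4$ from $\E m_U$, so $\E[m_U\ind\{U\text{ good}\}]\ge\eta/2$. For good $U$, the function $f=L^{-1}\varphi_U\ind\{\varphi_U\le L\}$ has integral $m_U/L\ge e^{-(1-\eta)R_*}$. Part (b) gives $\Prb(q\notin G_U\mid U)\ge\pi_1m_U$. The needle is therefore missed with probability at least $\eta\pi_1/2$. This contradicts~\eqref{eq:must-fetch}.

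\emph{A prescribed length.} Choose $n$ unit vectors, called tags, in dimension $d_0=O(\ln n)$ with pairwise inner products at most $1/2$. Set
\[
 \tau=\frac{2(\ln n+D)}\rho+\frac{d_0}d=o(1),\qquad
 d'=d-d_0,\qquad \rho'=(1-\tau)\rho.
\]
Here $B\le\ln n=o(\rho)$ and $\rho'^2/d'\le\rho^2/d$. Thus $(d',\rho')$ satisfies our assumptions, and the substitution changes $R_*$ by a factor $1+o(1)$. Apply Proposition~\ref{prop:needle} with these parameters.

Since $N=o(n)$, all but $o(n)$ positions can be divided into blocks of size $N$. Give each block its own tag $t$. Its keys are $(\sqrt{1-\tau}\,k_j,\sqrt\tau\,t)$, where the $k_j$ are independent uniform unit vectors in $\mathbb R^{d'}$. Leftover positions receive the zero key. Choose $i$ uniformly from the blocks, and use the query $(\sqrt{1-\tau}\,q,\sqrt\tau\,t)$ with the tag of its block.

Subtract $\rho\tau$ from all logits. Within the needle's block they become $\rho'\ip q{k_j}$. With $X$ now taken in dimension $d'$, the expected total unnormalized weight outside that block is at most
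\[
 ne^{-\rho\tau/2}\,\E e^{\rho'X}\le\delta e^{\rho'\alpha}.
\]
This weight exceeds $e^{\rho'\alpha}/4$ with probability at most $4\delta$. Hence the needle still has attention weight at least $2/3$, except with probability $\pi_0+4\delta$. The bound $\E\mu(G_U)\le b/N$ holds within each block, and~\eqref{eq:information} holds with $(1+o(1))a$ on the right. Since $\ln n=o(d)$, both choices of values remain available. The same contradiction follows, with a smaller $\eta$ absorbing the factors $1+o(1)$.
\end{proof}

The size of the index enters only through~\eqref{eq:information}. The theorem therefore also bounds the mutual information that any evidence must carry about the keys of the hard instance. Joint clustering, context-trained codebooks, and page summaries cannot improve the leading term over separate sketches.

\subsection{Compressing the query}

The routing converse makes no assumption that the needle is fetched. It shows directly that the store cannot convey enough about the values, even if its messages guide the client's later choices.

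\begin{theorem}[Routing rate]
\label{thm:routing}
At moderate confidence, the least rate of an accurate routing scheme is given by~\eqref{eq:main}. One message in each direction attains it. The lower bound holds for any number of rounds and at every fixed length $n\ge b^3e^{\rho^2/d}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Fix $\eta\in(0,1/4)$. Suppose that the rate is $a\le(1-2\eta)R_*$ and that the store sends at most $w=b^{1+o(1)}$ bits.

Use the planted distribution with $N$ independent uniform keys and independent signs $v_j\in\{\pm1\}$, placed in the first value coordinate. To reach length $n$, repeat each token $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times. These multiplicities differ by a factor of at most two. By Proposition~\ref{prop:needle}(a), the needle's copies have total weight at least $2/3$ with probability $1-o(1)$. The sign of the output's first coordinate therefore predicts $v_i$ with error $o(1)$. Fix coins for which this remains true.

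Let $P$ be the law of the context. Each transcript corresponds to a rectangle $S\times C$ of unit queries and contexts. Call it large if $\mu(S)\ge e^{-a}/4$ and $P(C)\ge2^{-w}/4$. A fixed context meets at most $e^a$ rectangles, and a fixed query meets at most $2^w$. Each of the two conditions thus fails with $(\mu\times P)$-probability at most $1/4$, and
\begin{equation}
 \sum_{\text{large }S\times C}\mu(S)P(C)\ge\frac12.
 \label{eq:large}
\end{equation}

Fix a large rectangle. On it, the prediction is a function $\chi(q)\in\{\pm1\}$. For an $\alpha$-pair, define
\[
 p(k)=\Prb(q\in S\mid k),\qquad
 u(k,v)=\Prb(q\in S,\ \chi(q)\ne v\mid k).
\]
Then $u(k,1)+u(k,-1)=p(k)$. The rectangle's contribution to the planted error probability is
\begin{equation}
 \E_P\Bigl[\ind_C\,\frac1N\sum_{j=1}^Nu(k_j,v_j)\Bigr].
 \label{eq:contribution}
\end{equation}

Put $\nu=16(w+3)/N\le b^{1+\kappa}/N$. Choose $\theta\ge0$ with $\mu(p>\theta)\le\nu\le\mu(p\ge\theta)$. Apply Proposition~\ref{prop:needle}(b) with $k$ and $q$ exchanged, $f=\ind_S$, and $G=\{p>\theta\}$. It gives
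\[
 \int_{\{p\le\theta\}}p\,d\mu\ge\frac{\mu(S)}8.
\]
In particular, $\theta>0$.

Under $P$, the variables $Y_j=\min\{u(k_j,v_j),\theta\}$ are independent and lie in $[0,\theta]$. Averaging over the sign gives
\[
 \E Y_j\ge\frac12\int\min\{p,\theta\}\,d\mu
 \ge\max\left\{\frac{\theta\nu}2,\frac{\mu(S)}{16}\right\}.
\]
By the Chernoff bound,
\[
 P\Bigl(\frac1N\sum_jY_j<\frac{\mu(S)}{32}\Bigr)
 \le\exp\left(-\frac{N\E Y_1}{8\theta}\right)
 \le e^{-(w+3)}\le\frac{P(C)}2.
\]
Hence~\eqref{eq:contribution} is at least $\mu(S)P(C)/64$. By~\eqref{eq:large}, the total error probability is at least $1/128$, a contradiction.
\end{proof}

If $\rho^2=o(d\ln b)$, the rate is $(1+o(1))\rho^2/(4\ln b)$. For a library of $M$ caches, the optimal trade-off then reads
\begin{equation}
 \ln M\cdot\ln b=(1+o(1))\frac{\rho^2}4.
\end{equation}
For example, caches of $e^{\rho/4}$ tokens suffice with a library of $e^{(1+o(1))\rho}$ members, and the exponent of the library size cannot be reduced.

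\section{Transformer and Serving Consequences}

\subsection{Layers and decoding steps}

In a transformer, later keys and queries depend on earlier attention outputs. A guarantee for fixed inputs does not automatically cover this feedback. Algorithm~1 has the useful property that its output, when all winners are found, does not depend on the sketches.

\begin{proposition}[Adaptively generated inputs]
\label{prop:adaptive}
Consider a computation making at most $T$ queries to Algorithm~1, where new tokens and queries may depend arbitrarily on earlier outputs. Each key is sketched once, and each query uses fresh clocks. With probability at least $1-T\delta$, every output is within $\varepsilon$ of exact attention on its own inputs.
\end{proposition}
\begin{proof}
Define an ideal computation that uses the same clocks and always averages the true winners. Its inputs are independent of all sketch coins, and each query is independent of its own clocks. Call an ideal query bad if its sample mean is inaccurate or if step~4 would miss a winner. By the proof of Theorem~\ref{thm:upper}, each is bad with probability at most $\delta$. If none is bad, the real and ideal computations agree by induction.
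\end{proof}

Suppose that every head has query--key norm product at most $\rho$ and that exact block $l$ is $K_l$-Lipschitz in the row-maximum norm. Suppose also that head errors of size $\varepsilon$, relative to the value bound, change its output by at most $C_l\varepsilon$. The hidden-state error then obeys $\Delta_l\le K_l\Delta_{l-1}+C_l\varepsilon$, so the final error is at most $\varepsilon\sum_jC_j\prod_{l>j}K_l$. This is the recursion used in \citep{entro}, but its local error is now set by the algorithm and needs no assumption about discarded attention mass. An amplification factor $b^{o(1)}$ can be absorbed into $\varepsilon$ without changing the leading rate. The high-confidence regime covers any $T$ polynomial in $b$.

\subsection{Memory probes and page layouts}

\begin{corollary}[Cell-probe bound]
At moderate confidence, suppose that an accurate data structure has $M$ cells of $w$ bits and makes $t$ adaptive probes, where $tw\le b^{1+o(1)}$. Then $t\ln M\ge(1-o(1))R_*$. The bound is attained for $t=1$ and some $w=b^{1+o(1)}$.
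\end{corollary}
\begin{proof}
The client sends addresses and the store returns their contents. For a fixed context there are at most $M^t$ transcripts, so Theorem~\ref{thm:routing} applies. For $t=1$, place one member of the library in each cell.
\end{proof}

Reordering the cache into pages by key similarity does not change the index rate in the fixed-length range of Theorem~\ref{thm:index}. The permutation can be appended to the index for $\ln n=o(R_*)$ nats per token. Likewise, if $b^{o(1)}$ query heads share a cache, they can share its index and fetch the union of their selections at the same leading rate.

For scale, $d=128$, $\rho=24$, and $b=2048$ give about $24$ bits per key in~\eqref{eq:main}. This evaluates the leading term only. At such sizes the lower-order terms, including the number of samples, are substantial.

\section{Scope and Open Questions}

The results are asymptotic worst-case statements, and no experiments are reported. They do not determine the rate when $\rho$ is comparable to $d$, when $\varepsilon$ is polynomially small in $b$, or at fixed lengths outside the stated ranges. The high-confidence converse is proved only under~\eqref{eq:extra}. Contexts with additional structure may admit smaller indexes.

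Theorem~\ref{thm:index} concerns selection in one batch. It does not cover searches that use fetched keys to choose further fetches. Function inversion is known to save space in adaptive near-neighbor search \citep{mccauley}, and stronger lower bounds for inversion face circuit-complexity barriers \citep{corrigan}. The theorem also excludes a scheme that both stores value information in its index and decodes outside the convex hull of the fetched values. Theorem~\ref{thm:routing} has neither restriction.

Finally, SketchFetch reduces index storage and token transfers. It scans the whole index, keeps the full cache available, and selects separately for each head and query. It does not permanently delete prompt tokens.

\section{Conclusion}

Selecting $b$ tokens with a worst-case output guarantee costs $\frac d2\ln(1+\rho^2/(2d\ln b))$ nats, to leading order, per compressed key or per compressed query. The constructions attain this rate by tolerating logit noise of variance close to $2\ln b$. A single token planted among random keys shows that no other encoding does better. Within the two models studied here, this fixes the amount of information that a pruning rule needs.

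\appendix
\section{Estimates for Spherical Caps}

\begin{lemma}
\label{lem:caps}
There is an absolute constant $C$ such that the following hold for $d\ge6$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item $\E e^{uX}\le e^{u^2/(2d)}$ for all real $u$, and $\psi_d(x)\le e^{-dx^2/2}$ for $x\ge0$.
\item For $0\le x<1$ and $y\ge0$, we have $\psi_d(x)\le C\sqrt d\,e^{-h(x)}$ and $\psi_d(x+y)\le e^{-(d-3)xy}\psi_d(x)$.
\item For $d^{-1/2}\le x\le1/4$, we have $\psi_d(x)\ge e^{-h(x)}/(Cx\sqrt d)$.
\item Let $u_0=o(d)$, and let $x(u)$ be the maximizer defining $F(u)$. Uniformly for $0\le u\le u_0$,
\[
 F'(u)=x(u)=(1+o(1))\frac ud,\qquad \ln\E e^{uX}=F(u)+O(\ln d).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The odd moments of $X$ vanish, and
\[
 \E X^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.
\]
Summing the exponential series and applying Markov's inequality proves (i).

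The density of $X$ on $(-1,1)$ is $c_de^{-h(x)}$, where $c_d=\Theta(\sqrt d)$. Also $h'(x)=(d-3)x/(1-x^2)$. Monotonicity of the density on $[0,1)$ gives the first bound in (ii). For the second, integrate the inequality $e^{-h(t+y)}\le e^{-(d-3)xy}e^{-h(t)}$ over $x\le t<1-y$.

For (iii), integrate the density over $[x,x+1/(dx)]\subseteq[x,2x]$. On this interval, $h$ increases by at most $8/3$.

For (iv), strict convexity of $h$ gives $F'(u)=x(u)$ and $x(u)=(1-x(u)^2)u/(d-3)$. Thus $x(u)\le u_0/(d-3)=o(1)$, which proves the first assertion. The density formula gives $\E e^{uX}\le2c_de^{F(u)}$. Integrating only over $[x(u),x(u)+1/d]$, where $h$ increases by $O(1)$, gives $\E e^{uX}=\Omega(c_d/d)\,e^{F(u)}$.
\end{proof}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{3pt}
\bibitem{entro} Inbasekaran S. EntroPrefill: R\'enyi-guided context pruning with conditional stability guarantees for retrieval-augmented generation. 2026. \url{https://arxiv.org/abs/2610.09757}.
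\bibitem{kochetkova} E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.
\bibitem{liberty} E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. 2026. \url{https://arxiv.org/abs/2605.05602}.
\bibitem{chen-stream} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. 2026. \url{https://arxiv.org/abs/2606.07205}.
\bibitem{chen-aniso} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Attention under bounded key--query similarity: Space complexity and transformer anisotropy. 2026. \url{https://arxiv.org/abs/2610.35020}.
\bibitem{quest} J. Tang et al. Quest: Query-aware sparsity for efficient long-context LLM inference. ICML, 2024.
\bibitem{pqcache} H. Zhang et al. PQCache: Product quantization-based KVCache for long context LLM inference. SIGMOD, 2025.
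\bibitem{hashattn} A. Desai et al. HashAttention: Semantic sparsity for faster inference. ICML, 2025.
\bibitem{magicpig} Z. Chen et al. MagicPIG: LSH sampling for efficient LLM generation. ICLR, 2025.
\bibitem{li} R. Li. Certified sparse attention via perturbed retrieval. 2026. \url{https://arxiv.org/abs/2610.24991}.
\bibitem{ckns} M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS, 2020. \url{https://arxiv.org/abs/2011.06997}.
\bibitem{ahlswede} R. Ahlswede and I. Csisz\'ar. Hypothesis testing with communication constraints. IEEE Transactions on Information Theory, 32(4), 1986.
\bibitem{tuncel} E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. IEEE Transactions on Information Theory, 55(5), 2009.
\bibitem{ingber} A. Ingber, T. Courtade, and T. Weissman. Compression for quadratic similarity queries. IEEE Transactions on Information Theory, 61(5), 2015.
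\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. Journal of Computer and System Sciences, 57(1), 1998.
\bibitem{aip} A. Andoni, P. Indyk, and M. P\u{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. FOCS, 2006.
\bibitem{ptw} R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
\bibitem{alrw} A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
\bibitem{sparc} R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. IEEE Transactions on Information Theory, 60(6), 2014.
\bibitem{rabitq} J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. Proceedings of the ACM on Management of Data, 2(3), 2024.
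\bibitem{mussmann} S. Mussmann and S. Ermon. Learning and inference via maximum inner product search. ICML, 2016.
\bibitem{baernstein} A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. Duke Mathematical Journal, 43(2):245--268, 1976.
\bibitem{wu} X. Wu, L. P. Barnes, and A. \"Ozg\"ur. ``The capacity of the relay channel'': Solution to Cover's problem in the Gaussian case. IEEE Transactions on Information Theory, 65(1), 2019.
\bibitem{mccauley} S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. ESA, 2024.
\bibitem{corrigan} H. Corrigan-Gibbs and D. Kogan. The function-inversion problem: Barriers and opportunities. TCC, 2019.
\end{thebibliography}
\end{document}
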